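# ANCHORBATCH: BATCH SELECTION MAKES NONCONVEX TRAINING FAIR AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fairness method is easiest to adopt when it leaves the training algorithm alone. FairBatch showed experimentally that it can be enough to watch the group losses and adjust the group ratios in each batch. Its analysis, however, needs a single disparity and a full retraining per adjustment. We prove that the same interface suffices for smooth nonconvex models and any number $k$ of groups, within one training run. Our sampler, AnchorBatch, sees only the $k$ losses and cannot choose or undo an update. It works with every optimizer that takes bounded steps and makes progress on the mixture it is given, even an adversarial one. For Euclidean steps of the usual length $\eta\asymp\varepsilon/L$, it reaches an $\varepsilon$-stationary point of the worst-group loss in $O(L\Delta/\varepsilon^2)$ rounds, up to lower-order terms. The constant is independent of $k$, and the rate is optimal even without fairness. The remaining fairness gap is of the order of one step's change in the losses, which is also optimal. A simpler version works in every norm, covers Adam, and loses a factor $\tilde O(k)$. Samplers that only react to the current disparity need $\Omega(\varepsilon^{-3})$ rounds.

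## 1 INTRODUCTION

Deployed training pipelines are hard to modify, so it matters how much of a pipeline must change to make its model fair. FairBatch (Roh et al., 2021) suggests that only the sampler must change. After each epoch it reads the group losses and gives the worse-off group a larger share of the next batches.

The supporting theory covers a narrower procedure. It treats one scalar ratio and assumes that the model is retrained to optimality after every change. The method is used with several ratios, a single run, deep networks, and Adam. For nonconvex models, retraining is not even the right ideal: we give an example in which every local minimizer of every reweighted loss is unfair.

We therefore ask whether a sampler that sees only losses can make an unknown optimizer train a fair nonconvex model, and how much longer this takes. The difficulty is that the worst-group loss has a kink exactly where groups are treated equally. A sampler that reacts sharply to disparities makes training bounce across the kink. One that reacts gently leaves a large disparity. In-processing methods resolve this using the gradients of the individual groups, which a sampler does not have.

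We show that, asymptotically, fairness costs only a constant factor in training time. AnchorBatch learns from past loss changes which disparities a few training steps could remove, and reacts gently only to those. Its guarantee needs no convexity, constraint qualification, or strict complementarity.

The following sections state the problem, present two versions of the sampler, specialize them to fairness measures, give lower bounds, and review earlier work.

## 2 BATCH SELECTION WITH A BLACK-BOX OPTIMIZER

**Preliminaries** Let $f_1,\dots,f_k:\mathbb R^p\to\mathbb R$ be the group losses. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and assume
$$\|\nabla f_i(w)\|_*\le G,\qquad \|\nabla f_i(w)-\nabla f_i(w')\|_*\le L\|w-w'\|.$$
The permitted batch ratios form a nonempty closed convex subset $\Lambda$ of the probability simplex. Sampling with ratios $\lambda$ trains on $f_\lambda=\sum_i\lambda_if_i$. Define
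$$F(w)=\max_{\lambda\in\Lambda}f_\lambda(w),\qquad \operatorname{gap}(w,\lambda)=F(w)-f_\lambda(w),\qquad \Delta=F(w_0)-\inf F<\infty .$$
When $\Lambda$ is the whole simplex, $F$ is the worst-group loss.

**Problem Definition** We begin with two groups:
$$f_1(w)=w+\tfrac12\cos w,\qquad f_2(w)=-w+\tfrac12\cos w .$$
The model $w=0$ has equal losses and uniquely minimizes $F(w)=|w|+\frac12\cos w$. But $f_\lambda''(w)=-\frac12\cos w$, so every local minimizer of every $f_\lambda$ has $|w|\ge\pi/2$ and disparity at least $\pi$. No search over fixed ratios can succeed. The sampler has to hold training near a point that no fixed ratio makes stable.

We call $(w,\lambda)$ an **$(\varepsilon,\delta)$-fair pair** if
$$\|\nabla f_\lambda(w)\|_*\le\varepsilon\quad\text{and}\quad\operatorname{gap}(w,\lambda)\le\delta .$$
Training has then converged on a mixture that is nearly the worst one. These are the approximate KKT conditions for minimizing $F$, and they imply
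$$F(w')\ge F(w)-\delta-\varepsilon\|w'-w\|-\tfrac L2\|w'-w\|^2\quad\text{for all }w'.\tag{1}$$
For convex losses the last term can be dropped. In the example, a fair pair with $\varepsilon\le1/4$ has $|\lambda_1-\lambda_2|\le3/4$, and hence $|w|\le4\delta$.

Training proceeds in rounds, each of one or more optimizer steps. In round $t$, the sampler reads $f_1(w_t),\dots,f_k(w_t)$ and chooses $\lambda_t\in\Lambda$. The optimizer then produces $w_{t+1}$. For $0<\gamma\le1$ and $0<\varepsilon\le G$, we call the optimizer **$(\eta,\gamma,\varepsilon)$-admissible** if in every round
$$\|w_{t+1}-w_t\|\le\eta,\qquad f_{\lambda_t}(w_t)-f_{\lambda_t}(w_{t+1})\ge\gamma\eta\big(\|\nabla f_{\lambda_t}(w_t)\|_*-\varepsilon\big).\tag{2}$$
It may otherwise have hidden state and act adversarially. The sampler knows only $\Lambda,G,\eta,\gamma,\varepsilon$. With a fixed ratio, (2) gives the usual $O(1/(\varepsilon\eta))$ bound on the rounds needed to reach gradient norm $2\varepsilon$. Our goal is to match this bound while also making the gap small.

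**Proposition 1 (Standard optimizers).** *Suppose minibatch gradients have error at most $\xi$ in the dual norm. Each of the following satisfies (2) with constant $\gamma$ and any $\varepsilon\ge C(\xi+L\eta)$, for a constant $C$.*

*(a) One steepest-descent step of length $\eta$ per round, in any norm. This includes normalized SGD and sign descent.*

*(b) In the Euclidean norm, plain SGD with learning rate $\alpha\le\eta/(2G+2\xi)$, if a round ends after displacement $\eta/2$ or $\lceil1/(\alpha L)\rceil$ steps, whichever comes first.*

*(c) In the $\ell_\infty$ norm, Adam with $\beta_1^2<\beta_2<1$ and without bias correction or a denominator offset. Rounds have $M\ge C\log(2+G/(\xi+L\eta))$ steps, the learning rate is $\eta/(cM)$, and the state is never reset. Here $C,c,\gamma$ depend only on $\beta_1,\beta_2$.*

Our theorems hold path by path, so they apply on the event that this error bound holds. All proofs are in the appendix.

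## 3 ANCHORBATCH

We measure losses in units of $\varepsilon\eta$ and write
$$\ell_t=\frac{(f_i(w_t))_{i\le k}}{\varepsilon\eta},\qquad y_t=\ell_t-\ell_{t+1},\qquad m_t=\lambda_t\cdot y_t,\qquad B=\frac G\varepsilon .$$
Let $\Phi(u)=\max_{\lambda\in\Lambda}\lambda\cdot u$ and $\|v\|_A=\sqrt{v^\top Av}$.

Both samplers choose a worst or nearly worst mixture for an *anchor* $\ell_t-z_t$. The offset $z_t$ is a loss change that training could plausibly achieve, as judged by a $k\times k$ matrix $A$ built from past changes. When the losses move by $-y_t$, replacing $z_t$ by $z_t-y_t$ leaves the anchor fixed. A bounce across the kink therefore affects only the offset, whose cost is smooth.

### 3.1 A SAMPLER FOR EVERY NORM

**Algorithm 1.** Choose $\beta\in(0,1)$ with $800k\beta\log(2B^2/\beta)\le\gamma^2$. Set $R=\gamma/(20\sqrt\beta)$, $r_0=R$, and $A_0=I$. In round $t$:

1. Let $(z_t,\lambda_t)$ be a saddle point of
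$$\min_{\|z\|_{A_t^{-1}}\le r_t}\ \max_{\lambda\in\Lambda}\ \lambda\cdot(\ell_t-z)+\tfrac12\|z\|_{A_t^{-1}}^2 .$$
2. Train with $\lambda_t$. If $m_t\le\gamma$, stop and report round $t$.
3. Set $A_{t+1}=(1-\beta)(A_t+y_ty_t^\top)+\beta I$ and $r_{t+1}=\max\{R,\|z_t-y_t\|_{A_{t+1}^{-1}}\}$.

**Theorem 1 (Every norm).** *Against any $(\eta,\gamma,\varepsilon)$-admissible optimizer with $L\eta\le\beta\varepsilon$, Algorithm 1 keeps $\operatorname{gap}(w_t,\lambda_t)\le G\eta/\beta$ in every round. It reports a round*
$$t\le\frac{400}{\gamma^2}\Big(\frac{\Delta}{\varepsilon\eta}+\frac{G}{\beta\varepsilon}\Big)$$
*in which $(w_t,\lambda_t)$ is a $(2\varepsilon,G\eta/\beta)$-fair pair.*

For constant $\gamma$ we can take $1/\beta=O(k\log(2kB))$. With $\eta=\beta\varepsilon/L$, the gap is at most $G\varepsilon/L$ and the leading term is $\tilde O(kL\Delta/\varepsilon^2)$.

### 3.2 AN OPTIMAL SAMPLER

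Algorithm 1 needs about $k$ rounds to learn $A$, and the gradients must stay nearly constant during that time. This forces short steps. Three changes remove the restriction.

First, the new sampler penalizes departures from a moving center $\mu$, and maintains a bound $n$ on that mixture's gradient norm. Outdated information in $A$ then affects only the correction $\lambda_t-\mu$. Second, it changes the shape of $A$ only on evidence that $A$ is too small or too large in some direction. Such rounds turn out to be rare. Third, its penalty carries a determinant factor, which pays for the rounds in which $A$ was too small.

Let $a$ and $C_0$ be large constants depending only on $\gamma$. Choose $K\ge3$ with $K\ge C_0k\log(KB)$, so that $K=O_\gamma(k\log(2kB))$ suffices. Set $\tau=K^{-5}$, $\sigma^2=K^{11}$, $\rho=K^{16}$, and
$$\Phi_\rho(u)=\max_{\lambda\in\Lambda}\Big\{\lambda\cdot u-\frac\rho2\|\lambda\|_2^2\Big\},\qquad \chi(A)=(\det A)^{-1/K},$$
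$$P_A(z)=\frac{aK^2}2\,\chi(A)\exp\big(\|z\|^2_{A^{-1}}/K^2\big).$$

**Algorithm 2.** Start with $A=3\sigma^2I$, $\mu=\nabla\Phi_\rho(\ell_0)$, and $n=2B$. In round $t$:

1. Let $z_t$ minimize $\Phi_\rho(\ell_t-z)+\mu\cdot z+P_A(z)$. Set $\lambda_t=\nabla\Phi_\rho(\ell_t-z_t)\in\Lambda$ and $v=\lambda_t-\mu$.
2. Train with $\lambda_t$. Set $q=3+m_t/\gamma$ and $h=n+q$.
3. Execute the first case that applies.
   - **Grow.** If $y_t^\top A^{-1}y_t>1/3$, add $y_ty_t^\top$ to $A$ and $1$ to $n$.
   - **Shrink.** If $h\le K^2$ and either $\|v\|_A>14h$ or $\|e_i\|_A>14(B+\sigma)$ for some coordinate vector $e_i$, let $b$ be such a violating vector. Add $bb^\top/(3\|b\|_A^2)$ to $A^{-1}$ and $1$ to $n$.
   - **Move.** Otherwise set $\theta=4/\min\{h,K^2\}$, $\mu\leftarrow\mu+\theta v$, and $n\leftarrow(1-\theta/2)n+\theta q+1$.
4. Multiply $A$ by $e^{-2\tau}$. While $\sigma^2(A^{-1})_{ii}>1/3$ for some $i$, add $\sigma^2e_ie_i^\top$ to $A$.

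**Theorem 2 (Optimal rate).** *Let the norm be Euclidean. There is a constant $C$, depending only on $\gamma$, with the following property. Run Algorithm 2 against any $(\eta,\gamma,\varepsilon)$-admissible optimizer with $L\eta\le\varepsilon$, for*
$$T\ \ge\ \frac{\Delta}{\varepsilon\eta}+\frac{K^2G}{\varepsilon}+K^{16}$$
*rounds. Then in at least $90\%$ of these rounds,*
$$\|\nabla f_{\lambda_t}(w_t)\|_2\le C\varepsilon\qquad\text{and}\qquad\operatorname{gap}(w_t,\lambda_t)\le C\,(G+K^{16}\varepsilon)\,\eta,$$
*and the sampler can certify both inequalities from the observed losses.*

For example, normalized gradient descent with its usual step length $\eta=\varepsilon/L$ is admissible with $\gamma=1$. As $\varepsilon\to0$, it reaches an $(O(\varepsilon),O(G\eta))$-fair pair within $(1+o(1))L\Delta/\varepsilon^2$ steps, with constants independent of $k$.

Each sampler stores $O(k^2)$ numbers and solves one $k$-dimensional convex problem per round, whatever the model size. We have not optimized the exponent $16$. Theorem 2 settles the asymptotic rate, while Theorem 1 is the better bound at moderate accuracy.

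## 4 EXTENSIONS TO GROUP FAIRNESS MEASURES

Let $\pi_j$ be the frequency of label $j$, and let $f_{j,s}$ be the loss on examples with label $j$ and sensitive attribute $s$.

**Equalized Odds** Take $\Lambda=\{\lambda\ge0:\sum_s\lambda_{j,s}=\pi_j\text{ for all }j\}$. Then $F=\sum_j\pi_j\max_sf_{j,s}$ and
$$\operatorname{gap}(w,\lambda)=\sum_{j,s}\lambda_{j,s}\Big(\max_{s'}f_{j,s'}(w)-f_{j,s}(w)\Big).$$
At a fair pair, each group with $\lambda_{j,s}>0$ is within $\delta/\lambda_{j,s}$ of the worst group with the same label. A group can therefore remain noticeably better off only if it has almost disappeared from the batches. Some exception is unavoidable, since two losses may differ by a constant everywhere.

The function $F$ bounds the ordinary training loss from above, and equals it on models with equalized losses. For convex losses, (1) thus also compares our model's training loss with that of every exactly equalized model.

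**Equal Opportunity** Merge all examples with label $0$ into one group of fixed share $\pi_0$. The same conclusions hold for the groups with label $1$.

These guarantees concern smooth training losses. They do not cover thresholded error rates, demographic parity, or generalization.

## 5 LOWER BOUNDS

Theorem 2 bounds the gradient norm, the gap, and the number of rounds. None of the leading terms can be improved.

**Proposition 2 (All samplers).** *Let the optimizer be normalized gradient descent with step length $\eta\le G/L$. For each statement below, there is an instance on which it holds for every sampler.*

*(a) No iterate has gradient norm below $L\eta/2$.*

*(b) Every iterate with gradient norm at most $G/2$ has gap at least $G\eta/4$.*

*(c) Reaching gradient norm $\varepsilon$ takes at least $\Delta/(4\varepsilon\eta)$ rounds, provided $2\varepsilon\le G$ and $\Delta\ge4\varepsilon^2/L$.*

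A different optimizer would not help either. Finding an $\varepsilon$-stationary point of a single smooth loss already takes $\Omega(L\Delta/\varepsilon^2)$ gradient evaluations (Carmon et al., 2020).

Call a two-group sampler *reactive* if $\lambda_1$ is a fixed nondecreasing function of the current disparity $f_1-f_2$. Worst-group sampling and softmax weighting at any temperature are reactive.

**Proposition 3 (Reactive samplers).** *Let $\varepsilon\le G/16$. If a reactive sampler reaches an $(\varepsilon,\delta)$-fair pair on every instance under the same optimizer, then $\delta\ge G^2\eta/(256\varepsilon)$.*

To match our gap $O(G\varepsilon/L)$, a reactive sampler therefore needs $\eta=O(\varepsilon^2/(GL))$. By Proposition 2(c), it then needs $\Omega(GL\Delta/\varepsilon^3)$ rounds.

## 6 RELATED WORK

**Model Fairness** The interface and the question come from Roh et al. (2021). Reductions and game-based methods (Agarwal et al., 2018; Cotter et al., 2019) handle nonconvex classes through optimization oracles and return randomized predictors. AdaFair (Iosifidis & Ntoutsi, 2019) returns an ensemble. Group DRO (Sagawa et al., 2020) and worst-group sampling (Abernethy et al., 2022) have single-run guarantees for convex losses. Tilted risk minimization (Li et al., 2021) uses the softmax weights covered by Proposition 3. In comparison, we obtain one nonconvex model from one run of an unspecified optimizer.

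**Nonconvex Minimax Optimization** The subgradient method needs $O(\varepsilon^{-4})$ steps for the more demanding Moreau-envelope notion of stationarity (Davis & Drusvyatskiy, 2019). For KKT-type notions, multi-loop methods need $\tilde O(\varepsilon^{-2.5})$ gradients (Lin et al., 2020). Lower bounds and optimal methods for the general nonconvex–concave class are studied by Pan et al. (2026), Wu et al. (2026), and Zhang et al. (2026).

For a finite maximum, the prox-linear method takes $O(\varepsilon^{-2})$ steps using all $k$ gradients (Drusvyatskiy & Paquette, 2019). Smoothed GDA takes $O(\varepsilon^{-2})$ steps under strict complementarity, with instance-dependent constants (Zhang et al., 2020). All these methods prescribe the parameter update. We know of no earlier $\varepsilon^{-2}$ guarantee in which the updates are left to a black box.

**Adaptive Weighting** Several of our ingredients are borrowed. FAMO (Liu et al., 2023) uses loss differences in place of task gradients, and is the closest method in the information it uses. Condition (2) plays the role of weak learning in boosting (Freund & Schapire, 1997). The moving center comes from augmented Lagrangians (Rockafellar, 1976) and feedback control of multipliers (Stooke et al., 2020). The log-determinant argument follows second-order online learning (Cesa-Bianchi et al., 2005), and the determinant-weighted exponential resembles the self-normalized potential of Abbasi-Yadkori et al. (2011). Our count of matrix updates combines the S-divergence (Sra, 2016) with a trace potential in the style of Byrd & Nocedal (1989).

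## 7 CONCLUSION

A sampler that reads only group losses can steer any admissible optimizer to an approximate stationary point of the worst-group loss of a nonconvex model. In Euclidean geometry, it asymptotically matches the rate of ordinary training and leaves a gap of the smallest possible order. Whether the factor $k$ can be removed in other norms remains open.

## A APPENDIX

Appendices A.1 and A.2 prove the theorems, and Appendices A.3 and A.4 prove the propositions.

Put $\kappa=L\eta/\varepsilon$ and define the seminorm $N_t(v)=\|\sum_iv_i\nabla f_i(w_t)\|_*/\varepsilon$. Our assumptions give, for all $v\in\mathbb R^k$,
$$|N_{t+1}(v)-N_t(v)|\le\kappa\|v\|_1,\qquad |v\cdot y_t|\le N_t(v)+\kappa\|v\|_1,\tag{3}$$
$$N_t(v)\le B\|v\|_1,\qquad\|y_t\|_\infty\le B,\qquad N_t(\lambda_t)\le1+m_t/\gamma.\tag{4}$$
We also use that $|z_i|\le\|e_i\|_A\|z\|_{A^{-1}}$ and that $\Phi$ is $1$-Lipschitz in $\|\cdot\|_\infty$.

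### A.1 PROOF FOR THEOREM 1

Write $S_t=\|z_t\|^2_{A_t^{-1}}$, $D_t=\log\det A_t$, and $\zeta_0=\gamma^2/100$. The choice of $\beta$ implies $\beta\le1/500$, $R^2\ge2$, and $4k\beta\le\zeta_0/2$. Unrolling the recursion gives
$$A_t=I+\sum_{j=1}^t(1-\beta)^jy_{t-j}y_{t-j}^\top .$$
The diagonal entries are at most $2B^2/\beta$. By Hadamard's inequality, $0\le2D_t\le R^2$.

**Each round pushes the offset inward.** Consider a round in which the algorithm does not stop. Then $m_t>\gamma$, so $N:=N_t(\lambda_t)\le2m_t/\gamma$. By (3) and $\kappa\le\beta$, we have $|\lambda_t\cdot y_{t-j}|\le N+2\beta j$. Since $\sum_jj^2(1-\beta)^j\le2/\beta^3$,
$$\|\lambda_t\|_{A_t}^2\le1+\frac{2N^2+16}{\beta}\le\frac{25m_t^2}{\gamma^2\beta}.$$
Optimality in $z$ gives $z_t=\min\{1,r_t/\|\lambda_t\|_{A_t}\}A_t\lambda_t$. Hence
$$\zeta:=z_t^\top A_t^{-1}y_t\ge\min\{m_t,\ R\gamma\sqrt\beta/5\}\ge\zeta_0 .$$

Let $x=y_t^\top A_t^{-1}y_t$ and $S'=\|z_t-y_t\|^2_{A_{t+1}^{-1}}$. The Sherman–Morrison formula yields
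$$(1-\beta)S'\le S_t+\frac{x-2\zeta-\zeta^2}{1+x}\le S_t+\min\{1,\ 2\log(1+x)-2\zeta_0\}.$$
The matrix determinant lemma gives $\log(1+x)\le D_{t+1}-D_t+2k\beta$. If $S_t\le2R^2$, then $S'\le4R^2$ and $\beta S'\le\zeta_0$. Therefore
$$S'-2D_{t+1}\le S_t-2D_t-\zeta_0/2.\tag{5}$$
By induction, (5) gives $S_t\le r_t^2\le R^2+2D_t\le2R^2$ in every round. Thus (5) always applies.

**Gap.** We now have $\|z_t\|_\infty\le2RB/\sqrt\beta\le B/(10\beta)$. Since $\lambda_t$ maximizes $\lambda\cdot(\ell_t-z_t)$,
$$\Phi(\ell_t)-\lambda_t\cdot\ell_t\le2\|z_t\|_\infty\le B/\beta .$$
Multiplying by $\varepsilon\eta$ gives the gap bound.

**Number of rounds.** Let $V_t=\Phi(\ell_t-z_t)+S_t/2-D_t$. The offset $z_t-y_t$ is feasible in round $t+1$ and gives the same anchor. So (5) implies $V_{t+1}\le V_t-\gamma^2/400$. Also $V_0\le\Phi(\ell_0)$ and $V_t\ge\Phi(\ell_t)-B/\beta$. This bounds the number of rounds as claimed. In the stopping round, (4) gives $N_t(\lambda_t)\le2$. ∎

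### A.2 PROOF FOR THEOREM 2

In this proof, $O(\cdot)$ hides absolute constants. We first choose $a\ge2$ large in terms of $\gamma$, and then $C_0$ large in terms of $a$ and $\gamma$. Write $\mathcal L=\log(KB)\ge1$, so that $K\ge C_0k\mathcal L$.

Since $\kappa\le1$, (3), (4), and induction give
$$q\ge N_t(\lambda_t)+2,\qquad n\ge\max\{2,N_t(\mu)\}.$$
In particular $h\ge4$, $\theta\le1$, $\mu\in\Lambda$, and $N_t(v)\le h$.

The sampler is implicitly learning the matrix $H_t$ defined by
$$\|b\|_{H_t}^2=24\big(N_t(b)^2+\sigma^2\|b\|_2^2\big).$$
This is a quadratic form because the norm is Euclidean. From (3), (4), $\sigma^2\ge k$, and $2\sqrt k/\sigma\le\tau$, we get
$$y_ty_t^\top\preceq H_t/12,\qquad 24\sigma^2I\preceq H_t\preceq(KB)^{12}I,\qquad e^{-\tau}H_t\preceq H_{t+1}\preceq e^\tau H_t.\tag{6}$$
Let $H$ denote $H_t$ until the multiplication in step 4, and $H_{t+1}$ afterwards. Call a shrink *valid* if $\|b\|_A\ge2\|b\|_H$.

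**Lemma 1 (Matrix updates are rare).** *As long as all shrinks are valid, $I\preceq A\preceq KH$ and $1/2\le\chi(A)\le1$. Moreover, step 4 terminates, and at most $K(1+\tau T)$ of the first $T$ rounds grow or shrink.*

*Proof.* Each round starts with $\operatorname{tr}A^{-1}\le k/(3\sigma^2)$. A shrink increases $A^{-1}$ by at most a factor $4/3$ in the semidefinite order. Hence $A\succeq I$ throughout.

Let $\omega_1,\dots,\omega_k$ be the eigenvalues of $H^{-1}A$. Put $\Theta=\sum_i\omega_i$ and
$$\Gamma=\log\det(A+H)-\tfrac12\log\det A-\tfrac12\log\det H=\sum_i\log\big(\omega_i^{1/2}+\omega_i^{-1/2}\big)\ge0 .$$

Every addition $yy^\top$ to $A$, in step 3 or step 4, has $y^\top H^{-1}y\le1/12$ and $y^\top A^{-1}y\ge1/3$. It raises $\Theta$ by at most $1/12$. It changes $\Gamma$ by at most $\log\frac{13}{12}-\frac12\log\frac43<-\frac1{16}$.

The value of $\Gamma$ is unchanged when both matrices are inverted. A valid shrink is an addition of the same kind for the pair $(A^{-1},H^{-1})$. It therefore lowers $\Gamma$ by at least $1/16$, and it also lowers $\Theta$. Thus no rank-one update raises $\Theta+2\Gamma$.

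By (6) and the Courant–Fischer theorem, multiplying $A$ by $e^{-2\tau}$ and replacing $H_t$ by $H_{t+1}$ scales each ordered $\omega_i$ by a factor in $[e^{-3\tau},e^{-\tau}]$. This raises $\Gamma$ by at most $3k\tau/2$ and lowers $\Theta$ by at least $\tau\Theta/2$. So $\Theta+2\Gamma$ can rise only when $\Theta\le6k$, and then by at most $1$.

Whenever $\Theta\le6k$, as is the case initially, all $\omega_i$ lie in $[(KB)^{-12},6k]$ and $\Theta+2\Gamma=O(k\mathcal L)$. This bound therefore holds at all times. For large $C_0$ it gives $A\preceq KH$. Then $0\le\log\det A\le13k\mathcal L\le K/2$, which bounds $\chi$. Finally, since $\Gamma\ge0$, the number of rank-one updates is at most $16(O(k\mathcal L)+3k\tau T/2)\le K(1+\tau T)$. ∎

We drop the index $t$ and mark next-round quantities by $+$. Let $U$ be the minimum value in step 1, and define
$$E=U-\mu\cdot\ell+\frac\rho2\|\mu\|_2^2,\qquad\psi(n)=\int_0^n\min\{s,K^2\}\,ds,\qquad W=U+\frac\gamma{20}\chi(A)\psi(n).$$
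The quantity $E$ measures how far the center lags behind, and $W$ is our potential.

**Lemma 2 (One round).** *In every round, $E\le K^5n/2$ and any shrink is valid. In a move round, $W^+-W\le-\gamma h/200+O(a)$. In any other round, $W^+-W\le O(aK^4)$.*

*Proof.* Initially, the candidate $z=0$ gives $E\le aK^2/2$. Assume inductively that $E\le K^5n/2$ and that all earlier shrinks were valid.

**Consequences of the hypothesis.** Put $u=\ell-z$, $S=\|z\|_{A^{-1}}^2$, $P=P_A(z)$, and $\alpha=a\chi(A)e^{S/K^2}\ge a/2$. Optimality in step 1 gives
$$v=\alpha A^{-1}z,\qquad\|v\|_A=\alpha\sqrt S,\qquad v\cdot z=\alpha S,\qquad P=\alpha K^2/2 .$$
Let $Q(\mu')=\Phi_\rho(u)-\mu'\cdot u+\frac\rho2\|\mu'\|_2^2$. This function is $\rho$-strongly convex, and its minimum on $\Lambda$ is $Q(\lambda)=0$. Hence
$$E=Q(\mu)+P\ge\frac\rho2\|v\|_2^2 .$$
It follows that $\sigma^2\|v\|_2^2\le n\le h^2$, and so $\|v\|_H\le7h$. Also $\|e_i\|_H\le7(B+\sigma)$. A shrink in this round is therefore valid, and Lemma 1 applies throughout the round.

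By Lemma 1 and (6), $\|v\|_A\le\min\{7\sqrt K\,h,(KB)^7\}$. The second bound gives $S\le7K^2\mathcal L$. The first then gives, for large $C_0$,
$$v\cdot z=\|v\|_A\sqrt S\le K^2h/a,\qquad\alpha(1+S/K^2)\le6a+2h/a.\tag{7}$$
For the last inequality, use $\alpha\le ea$ if $S\le K^2$, and $\alpha S=v\cdot z$ otherwise.

In the next round we test the offset $z'=z-y$, which has the same anchor $u$. With $\Delta P=P_{A^+}(z')-P$, this gives
$$U^+-U\le\mu^+\cdot(z-y)-\mu\cdot z+\Delta P,\qquad E^+\le Q(\mu^+)+P+\Delta P.\tag{8}$$
In each case below, $\|z'\|^2_{A^{-1}}=O(K^2\mathcal L)$ after step 3. Step 4 then multiplies $\chi$ by at most $e^\tau$, and $P_A(z')$ by at most $e^{O(\tau\mathcal L)}\le\exp(K^{-4})$, because its additions to $A$ only decrease both.

**Case 1 (grow).** Cauchy–Schwarz gives $z'z'^\top\preceq(S+1)(A+yy^\top)$. So $z'$ has squared norm at most $S+1$ after step 3. Meanwhile $\det A$ grows by a factor of at least $4/3$. Including step 4, we obtain $\Delta P\le0$ and $\chi-\chi^+\ge1/(10K)$. Thus $E^+\le E$.

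Since $-\mu\cdot y\le n+1$ and $\psi(n)\ge\frac n2\min\{n,K^2\}$,
$$W^+-W\le2(n+1)-\frac{\gamma\psi(n)}{200K}\le n\Big(3-\frac{\gamma\min\{n,K^2\}}{400K}\Big).$$
This is nonpositive when $n\ge1200K/\gamma$, and at most $K^4$ otherwise.

**Case 2 (shrink).** Here $h\le K^2$, so $\|v\|_A\le7K^{5/2}$. Considering $S\le K^2$ and $S>K^2$ separately shows that $e^{S/K^2}\le7K^{3/2}$.

The grow test failed, so $\|z'\|_{A^{-1}}^2\le(\sqrt S+1)^2\le S+K^2$ before the shrink. The shrink multiplies this by at most $4/3$. Therefore
$$P_{A^+}(z')=O\big(aK^2(K^{3/2})^{4/3}\big)=O(aK^4).$$
By (8), $E^+\le E+O(aK^4)\le K^5(n+1)/2$. Since $n\le K^2$, also $W^+-W\le O(aK^4)$.

**Case 3 (move).** Let $x=y^\top A^{-1}y\le1/3$ and $\zeta=z^\top A^{-1}y$. Then $|\zeta|\le\sqrt S$ and $\alpha\zeta=v\cdot y$. We have $P_{A^+}(z')\le Pe^s$, where $s=(x-2\zeta)/K^2+K^{-4}\in[-1,1]$. Using $e^s\le1+s+s^2$ and (7),
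$$\Delta P\le-v\cdot y+O\big(\alpha(1+S/K^2)\big)\le-v\cdot y+O(a+h/a).\tag{9}$$

We next bound the cost $\theta\,v\cdot(z-y)$ of moving the center. By (3), $|v\cdot y|\le h+2$, so $\theta|v\cdot y|\le8+8h/K^2$. If $h\le K^2$, the shrink test failed, and
$$\theta\,v\cdot z=\frac4h\cdot\frac{\|v\|_A^2}{\alpha}=O(h/a).$$
If $h>K^2$, the same bound follows from (7). Since $(\mu+v)\cdot y=m=\gamma(q-3)$, (8) and (9) give
$$U^+-U\le-\gamma q+O(a+h/a).\tag{10}$$

To bound the change in $\psi$, let $\bar h=\min\{h,K^2\}$. The update of $n$ satisfies
$$\bar h(n^+-n)=4q-2n+\bar h\le5q-n,\qquad n/2\le n^+\le2h .$$
Thus $\psi'(n^+)\le2\bar h$ always, and $\psi'(n^+)\ge\bar h/3$ when $n\ge5q$. For either sign of $5q-n$, convexity gives
$$\psi(n^+)-\psi(n)\le\psi'(n^+)(n^+-n)\le10q-n/3 .$$
Since $1/2\le\chi\le1$, $\chi^+-\chi\le2\tau$, and $\psi(n^+)\le2K^2h$,
$$\chi^+\psi(n^+)-\chi\psi(n)\le10q-n/6+4h/K^3 .$$
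Together with (10), this yields $W^+-W\le-\gamma h/120+O(a+h/a)$. For large $a$, this is the claimed bound.

It remains to check the invariant. Convexity and $Q(\lambda)=0$ give $Q(\mu^+)\le(1-\theta)Q(\mu)$. By (7), (9), and $\theta K^2\ge4$, we have $\theta P+\Delta P\le O(\theta aK^2h)\le\theta K^5h/4$. So (8) gives
$$E^+\le(1-\theta)E+\theta P+\Delta P\le\frac{K^5}2\Big((1-\theta)n+\frac{\theta(n+q)}2\Big)\le\frac{K^5n^+}2 .$$
This completes the induction. ∎

**Completing the proof.** The candidate $z=0$ gives $W_0\le\Phi(\ell_0)+aK^2+2K^2B$. In every round,
$$\|z\|_\infty\le\sqrt{7K^2\mathcal L}\cdot7\sqrt K(B+\sigma)\le K^2(B+\sigma),\qquad W\ge\Phi(\ell)-\rho/2-2\|z\|_\infty .$$
Hence $W_0-W_T\le\Delta/(\varepsilon\eta)+O(K^2B+K^{16})=O(T)$.

By Lemma 1, the grow and shrink rounds together raise $W$ by at most $O(aK^5(1+\tau T))=O(aT)$. They number at most $K+T/K^4\le T/20$. Summing Lemma 2 gives
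$$\sum_{\text{move rounds}}h_t=O(aT/\gamma).$$
By Markov's inequality, at least $0.9T$ rounds are move rounds with $h_t\le C_1$, where $C_1=O(a/\gamma)$ does not depend on $C_0$. We may thus assume $C_1\le K^2$.

In such a round, $N_t(\lambda_t)\le q\le C_1$. The shrink test failed, so $\sqrt S\le28C_1/a$ and $\|e_i\|_A\le14(B+\sigma)$ for all $i$. Consequently
$$\Phi(\ell_t)-\lambda_t\cdot\ell_t\le\rho/2+2\|z_t\|_\infty=O\big(C_1(B+K^{16})\big).$$
Restoring units gives both inequalities of the theorem. The sampler recognizes these rounds because it computes $h_t$. ∎

### A.3 PROOF FOR PROPOSITION 1

Let $g=\nabla f_{\lambda_t}(w_t)$, $d=w_{t+1}-w_t$, and $\bar\xi=\xi+L\eta$. In each case the round stays within distance $\eta$ of $w_t$, so its gradient estimates are within $\bar\xi$ of $g$. The loss decreases by at least $-\langle g,d\rangle-L\eta^2/2$. It therefore suffices to bound $-\langle g,d\rangle$ from below.

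(a) The step minimizes $\langle\hat g,d\rangle$ over $\|d\|\le\eta$, where $\hat g$ is the estimate. Hence $-\langle g,d\rangle\ge\eta(\|g\|_*-2\xi)$.

(b) The displacement is a positive multiple of $-\bar g$, where $\bar g$ is the average estimate. So $-\langle g,d\rangle\ge\|d\|(\|\bar g\|-\bar\xi)$. If $\|d\|\ge\eta/2$, this is at least $\eta\|g\|/2-2\eta\bar\xi$. Otherwise the round ran out of steps, so $\|\bar g\|\le L\eta/2$ and $\|g\|\le2\bar\xi$. The same lower bound then holds.

(c) Index the estimates $\hat g_j$ from the start of the round, and set them to zero before training begins. Adam's direction at step $j$ is $r=\mathsf m/\sqrt{\mathsf v}$ coordinatewise, with $0/0=0$, where
$$\mathsf m=(1-\beta_1)\sum_{s\ge0}\beta_1^s\hat g_{j-s},\qquad\mathsf v=(1-\beta_2)\sum_{s\ge0}\beta_2^s\hat g_{j-s}^2 .$$
Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $|\mathsf m|\le c\sqrt{\mathsf v}$ for a constant $c\ge1$. Thus $\|r\|_\infty\le c$, and the round moves by at most $\eta$. The triangle inequality gives
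$$\|\mathsf m-g\|_1+\big\|\sqrt{\mathsf v}-|g|\big\|_1\le2\sum_{s\ge0}\beta_2^{s/2}\|\hat g_{j-s}-g\|_1=O\big(\bar\xi+\beta_2^{j/2}G\big).$$
This is $O(\bar\xi)$ after $j_0=O(\log(2+G/\bar\xi))$ steps.

Multiply the coordinatewise identity $|g|r=g+(\mathsf m-g)+(|g|-\sqrt{\mathsf v})r$ by $\operatorname{sign}(g)$ and sum. This gives $\langle g,r\rangle\ge\|g\|_1-O(\bar\xi)$ for $j>j_0$. Earlier steps have $\langle g,r\rangle\ge-c\|g\|_1$. If $M\ge2(1+c)j_0$, summing over the round gives $-\langle g,d\rangle\ge\frac{\eta}{2c}(\|g\|_1-O(\bar\xi))$. ∎

### A.4 PROOFS FOR PROPOSITIONS 2 AND 3

All instances are one-dimensional. The optimizer moves by exactly $\eta$ against the derivative, and in either direction when the derivative is zero.

**Proposition 2.** (a) Give all groups the loss $Lw^2/2$, continued linearly once its slope reaches $\pm G$. From $w_0=\eta/2$, the iterates alternate between $\pm\eta/2$.

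(b) Take $f_1=Gw$, $f_2=-Gw$, and $w_0=\eta/2$. Then $|w_t|\ge\eta/2$ always. Gradient norm at most $G/2$ forces $|\lambda_1-\lambda_2|\le1/2$, so the gap is at least $G|w_t|/2$.

(c) Start at $w_0=0$. Give all groups a loss with slope $-2\varepsilon$ up to $w=D$, after which the slope rises to zero at rate $L$. Choose $D$ so that $\Delta=2\varepsilon D+2\varepsilon^2/L$. The iterates must travel at least $D\ge\Delta/(4\varepsilon)$. ∎

**Proposition 3.** For $s\in[0,1]$, take $f_1=(1-s)Gw$ and $f_2=-sGw$. The disparity is $Gw$, so $\lambda_1=\varphi(w)$ for a nondecreasing function $\varphi$ that does not depend on $s$. The derivative of the sampled loss is $G(\varphi(w)-s)$, and the gap is at least $\min\{\varphi(w),1-\varphi(w)\}\,G|w|$.

Success for $s=1/4$ and $s=3/4$ yields points $w_-<w_+$ with $|w_\pm|\le8\delta/G$ and $\varphi(w_+)-\varphi(w_-)\ge1/4$. Let $J=\lceil16\delta/(G\eta)\rceil$. Then some $w$ satisfies $\varphi(w+\eta)-\varphi(w)\ge1/(4J)$.

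Choose $s$ midway between these two values of $\varphi$, and start at $w$. Training alternates between $w$ and $w+\eta$ forever, with gradient norm at least $G/(8J)$. Success on this instance requires $J\ge G/(8\varepsilon)\ge2$. Hence $\delta\ge G\eta(J-1)/16\ge G^2\eta/(256\varepsilon)$. ∎
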